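# The Number of Attractors in Least Squares Matching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brockett showed that the least squares matching of two sets of $m$ points in $\mathbb E^n$ can be sought by steepest descent on the orthogonal group. We ask how many matchings can be attractors of his equation. On the line there is one. We prove that the largest possible number is exponential in $m$ in the plane, superexponential in three dimensions, and $(m!)^{1/2-o(1)}$ in every dimension $n\ge4$. In no dimension does it exceed $C^m\sqrt{m!}$. For three-dimensional data with integer coordinates bounded by a fixed power of $m$, it is $(m!)^{o(1)}$. Thus, for data of this precision, the exponent of $m!$ jumps from $0$ to $1/2$ between three and four dimensions. All the lower bounds hold for such data, even when a perfect match exists.

## INTRODUCTION

This paper counts the matchings at which a descent method can come to rest. Let $X=\{x_1,\dots,x_m\}$ and $Y=\{y_1,\dots,y_m\}$ be sets in $\mathbb E^n$. Let $Q_j$ and $N_j$ be the diagonal matrices formed from the $j$th coordinates of their points. Brockett [1] replaced the minimization of $\sum\|x_i-y_{\pi(i)}\|^2$ over permutations by the maximization of

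$$f(\Theta)=\sum_{j=1}^n\operatorname{tr}\Theta^TQ_j\Theta N_j=\sum_{i,k}\langle x_i,y_k\rangle\Theta_{ik}^2$$

over orthogonal matrices. Steepest descent for $-f$ is the equation

$$\dot\Theta=\sum_{j=1}^n\left(Q_j\Theta N_j-\Theta N_j\Theta^TQ_j\Theta\right).\tag{1}$$

Every permutation matrix is an equilibrium. Call a matching *stable* if its matrix is asymptotically stable. For $n=1$, Theorem 4 of [1] shows that exactly one matching is stable. For general $n$, Theorem 5 of [1] shows that a sufficiently accurate match is stable, but it does not say how many competitors that match has.

**Matching Problem D.** Let $\nu(X,Y)$ be the number of stable matchings. Find the growth of $\nu_n(m)$, the maximum of $\nu(X,Y)$ over all pairs of $m$-point sets in $\mathbb E^n$.

We obtain the following bounds for large $m$, with an absolute constant $c>0$.

| Dimension | Lower bound | Upper bound |
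|---|---|---|
| $n=2$ | $3^{\lfloor m/5\rfloor}$ | $3000^m$ |
| $n=3$ | $(c\log m/\log\log m)^m$ | $(C_\epsilon W^\epsilon)^m$ for every $\epsilon>0$, for integer coordinates in $[-W,W]$ |
| $4\le n\le7$ | $(cm/\log m)^{m/2}$ | $(164\sqrt m)^m$ |
| $n\ge8$ | $(cm)^{m/2}$ | $(164\sqrt m)^m$ |

There are two limitations. We count matchings only, and say nothing about other attractors that (1) may have. For arbitrary real data in three dimensions, our only upper bound is the general one, $(164\sqrt m)^m$.

Brockett and Wong [2] and Wong [3] related the stable equilibria of such flows to local optimality under exchanges of two partners. Jiang, Liu, Qiu, and Yu [4] give conditions under which such a local optimum is global. The closest counting results known to us concern random costs. Grundel et al. [5] estimate the expected number of local minima in multidimensional assignment. Manthey and van Rhijn [6] bound the expected number of 2-optimal tours on $m=2^k+1$ cities by $O(1.2098^m\sqrt{m!})$. We know of no earlier worst-case bounds for Problem D. Our general bound holds for the strict exchange optima of every assignment problem, since every $m$ by $m$ matrix is a matrix of inner products.

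The idea is to regard stable matchings as subgraphs without conflicts. In the plane, conflicts behave like crossings of edges, and we follow the strategy used by Ajtai, Chvátal, Newborn, and Szemerédi [7] to count crossing-free graphs. In four dimensions the data can imitate points lying near lines. Three dimensions require a separate geometric argument.

## STABILITY CONDITIONS

Renumber $Y$ so that the matching under study is the identity. For skew-symmetric $\Omega$,

$$f(e^\Omega)=f(I)-\sum_{i<k}\langle x_i-x_k,y_i-y_k\rangle\Omega_{ik}^2+O(\|\Omega\|^3).$$

If all these inner products are positive, $I$ is asymptotically stable. A rotation through $\theta$ in the $ik$ plane changes $f$ by exactly $-\langle x_i-x_k,y_i-y_k\rangle\sin^2\theta$. If one of the inner products is nonpositive, $I$ is therefore not a strict local maximum, and is not asymptotically stable. Hence $\pi$ is stable if and only if

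$$\langle x_i-x_k,\;y_{\pi(i)}-y_{\pi(k)}\rangle>0\qquad(i\ne k).\tag{2}$$

Regard $X\times Y$ as the edge set of a complete bipartite graph. Two edges $(x,y)$ and $(x',y')$ with no common endpoint *conflict* if $\langle x-x',y-y'\rangle\le0$. A subgraph without conflicts will be called *monotone*. The stable matchings are exactly the monotone perfect matchings.

Two constructions allow us to adjust examples.

First, translate several pairs $(X,Y)$ to widely spaced positions along a line. Any choice of a stable matching in each pair gives a stable matching of the unions. The counts are thus at least multiplied, and single matched points can be added freely.

Second, for $n\ge2$, put translates of $X,Y,X,Y,X,Y$ at the successive vertices $v_1,\dots,v_6$ of a large regular hexagon, and call the union $S$. Send each translate to the next by any stable matching. For points in different translates, the dominant term in (2) is

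$$\langle v_j-v_k,v_{j+1}-v_{k+1}\rangle=\tfrac12\|v_j-v_k\|^2>0.$$

Hence $\nu(S,S)\ge\nu(X,Y)^6$.

After rounding the translations, both constructions preserve integrality and a polynomial bound on the coordinates. Consequently, the lower bounds proved below for $n\ge3$ also hold, with a smaller $c$, when $X=Y$.

**Example.** Let $X=Y$ be a regular pentagon. The rotations through $0$ and $\pm72^\circ$ satisfy (2), and they still do so for a close integer approximation to a large pentagon. The first construction gives $\nu_2(m)\ge3^{\lfloor m/5\rfloor}$, with $X=Y$ and integer coordinates of size $O(m)$.

## A BOUND VALID IN EVERY DIMENSION

We use the following form of the counting method of Kleitman and Winston [8].

**Theorem 1.** Let $D\ge1$. Suppose that, for every real $K\ge D$, each set of $Km$ edges contains an edge in conflict with at least $K^2/D$ of the others. Then $\nu(X,Y)\le(e^4D)^m$.

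**Proof.** For a set $A$ of edges, let $Z(A)=\sum D^{-|I|}$, summed over the monotone subsets $I$ of $A$. Put

$$\phi(u)=\min(1,u^{-4/3}),\qquad \Phi(a)=m\int_0^{a/(Dm)}\phi(u)\,du\le4m.$$

We prove $Z(A)\le e^{\Phi(|A|)}$ by induction, the empty set being trivial.

Set $u=|A|/(Dm)$ and $\lambda=\phi(u)/D$, so that $\Phi'\ge\lambda$ on $[0,|A|]$. Choose an edge having the largest number $\Delta$ of conflicts in $A$. Separating the subsets which omit it from those which contain it gives

$$Z(A)\le e^{\Phi(|A|)}e^{-\lambda}\left(1+D^{-1}e^{-\lambda\Delta}\right).$$

It suffices to show that $e^{-\lambda\Delta}\le\phi(u)$, since $e^{-\lambda}(1+\lambda)\le1$. This is clear for $u\le1$. For $u>1$ the hypothesis gives $\Delta\ge Du^2$, so $\lambda\Delta\ge u^{2/3}$, and we use $e^w\ge w^2$ for $w\ge0$.

Finally, $D^{-m}\nu(X,Y)\le Z(X\times Y)\le e^{4m}$. ∎

**Theorem 2.** For all $n$ and $m$, we have $\nu_n(m)\le(164\sqrt m)^m$.

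**Proof.** A four-cycle on $x,x',y,y'$ contains two pairs of opposite edges. Their inner products are negatives of each other, so at least one pair conflicts. That pair determines the cycle.

Consider $Km$ edges with $K\ge3\sqrt m$. Since $K\le m$, we have $K\ge9$. By convexity there are at least $m\binom K2$ paths of the form $x,y,x'$. The mean number $\mu$ of common neighbors of two points of $X$ therefore satisfies $\mu\ge8K^2/(9m)\ge8$. By convexity again, there are at least

$$\binom m2\binom\mu2\ge m\binom K2\frac{\mu-1}2$$

four-cycles. The mean number of conflicts of an edge is thus at least

$$\frac{(K-1)(\mu-1)}2\ge\frac{28K^3}{81m}\ge\frac{K^2}{3\sqrt m}.$$

Apply Theorem 1 with $D=3\sqrt m$. ∎

## MATCHING IN THE PLANE

In low dimensions we do better by bounding the size of monotone graphs. The passage from size to number uses the familiar sampling proof of the crossing inequality of [7].

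**Theorem 3.** Let $\rho\ge1$. If every monotone subgraph of $X\times Y$ has at most $\rho$ times as many edges as vertices, then $\nu(X,Y)\le(750\rho^2)^m$.

**Proof.** Take $Km$ edges with $\chi$ conflicts, where $K\ge D=27\rho^2/2$. Retain each vertex independently with probability $p=3\rho/K$, and delete one edge from each surviving conflict. The remaining graph is monotone, so taking expectations gives

$$p^2Km-p^4\chi\le2\rho pm.$$

Hence $2\chi/(Km)\ge K^2/D$, and Theorem 1 applies. ∎

**Theorem 4.** A monotone graph in $\mathbb E^2$ has at most twice as many edges as vertices. Consequently $\nu_2(m)\le3000^m$.

**Proof.** By repeatedly deleting vertices of degree at most one, we may assume that all degrees are at least two. As the graph is bipartite, it suffices to show that it is planar.

Let $A_x$ and $B_y$ be the convex hulls of the neighbors of $x$ and of $y$. Consider the subsets $\{x\}\times A_x$ and $B_y\times\{y\}$ of $\mathbb E^2\times\mathbb E^2$. Two sets of the same kind are disjoint.

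If $\{x\}\times A_x$ meets $B_y\times\{y\}$, the common point is $(x,y)$. Write $x=\sum\lambda_{x'}x'$ and $y=\sum\mu_{y'}y'$ as convex combinations, with positive weights, of neighbors of $y$ and of $x$. Then

$$0=\sum\lambda_{x'}\mu_{y'}\langle x-x',y'-y\rangle.$$

Terms with $x'\ne x$ and $y'\ne y$ are positive, and the others vanish. So all the $x'$ equal $x$, or all the $y'$ equal $y$. In either case $(x,y)$ is an edge.

Moreover, each neighbor $y$ of $x$ is an extreme point of $A_x$. Indeed, for another neighbor $x'$ of $y$, the function $\langle x-x',\,\cdot-y\rangle$ is positive at every other neighbor of $x$. The same holds for $B_y$. Joining the centroid of each of our sets to its extreme points therefore embeds the graph in their union.

For any two points of this union, $\langle p-p',q-q'\rangle$ is an average of inner products belonging to pairs of edges, so it is nonnegative. If $p+q=p'+q'$, it equals $-\|p-p'\|^2$, and the two points coincide. Thus Minty's map [9], $(p,q)\mapsto p+q$, is injective on the union and carries the embedding into the plane. ∎

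## MATCHING IN THREE DIMENSIONS

Monotone graphs in $\mathbb E^3$ can have arbitrarily large minimum degree. We start from the digit pattern underlying the point and rectangle examples of Chazelle and of Basit et al., as discussed in [10]. The new step is to place the points near ellipses, so that the incidence graph becomes monotone.

**Theorem 5.** For large $m$, we have $\nu_3(m)\ge(c\log m/\log\log m)^m$. The examples have integer coordinates of size $m^{O(1)}$.

**Proof.** Let $k\ge2$ and $M=200k^4$. For $d=1,\dots,k$, put $\alpha_d=d/k$, and let $\beta_d$ be $\sqrt{1-\alpha_d^2}$ rounded down to a multiple of $1/M$. Different $\alpha$'s are at least $k^{-2}$ apart, as are different $\beta$'s.

A *word* is an element $w$ of $\{1,\dots,k\}^k$. A *line* $\ell$ of direction $i$ consists of the $k$ words with prescribed digits $\ell_j$ at all positions $j\ne i$. Incidence defines a $k$-regular bipartite graph with $k^k$ vertices on each side. Put

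$$t=\sum_jM^{-j}\alpha_{w_j},\qquad u=\sum_jM^j\beta_{w_j},$$

$$\tau=\sum_{j<i}M^{-j}\alpha_{\ell_j},\qquad\upsilon=\sum_{j>i}M^j\beta_{\ell_j},\qquad h_i=M^{-2i},$$

and define

$$s(w,\ell)=(t-\tau)^2+h_i^2(u-\upsilon)^2-h_i.$$

With $x_w=(t,u,u^2)$ and $y_\ell=(2\tau,2h_i^2\upsilon,-h_i^2)$, the sum $s(w,\ell)+\langle x_w,y_\ell\rangle$ is a function of $w$ plus a function of $\ell$. Therefore

$$\langle x_w-x_{w'},y_\ell-y_{\ell'}\rangle=s(w,\ell')+s(w',\ell)-s(w,\ell)-s(w',\ell').\tag{3}$$

If $w\in\ell$, then $M^i(t-\tau)$ and $M^{-i}(u-\upsilon)$ are within $2/M$ of $\alpha_{w_i}$ and $\sqrt{1-\alpha_{w_i}^2}$. This gives $|s(w,\ell)|\le10h_i/M$.

If $w$ first disagrees with $\ell$ at a position $j<i$, then

$$|t-\tau|\ge M^{-j}/(2k^2).\tag{4}$$

If it last disagrees at a position $j>i$, then $|u-\upsilon|\ge M^j/(2k^2)$. Hence $s(w,\ell)\ge h_i$ whenever $w\notin\ell$.

Now take disjoint edges $(w,\ell)$ and $(w',\ell')$ with directions $i\le i'$. If $w'\notin\ell$, the right side of (3) is at least $h_i(1-30/M)>0$. If $w'\in\ell$, the two words differ only at position $i$, and $i'>i$. Then (4) gives $s(w,\ell')\ge h_i(50/M-1/M^2)$, while the other three terms contribute at least $-30h_i/M$. The graph is therefore monotone.

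The Egorychev–Falikman theorem [11] states that a doubly stochastic matrix of order $q$ has permanent at least $q!/q^q$. Our graph thus has at least $(k/e)^{k^k}$ perfect matchings. All of them satisfy (2), which also shows that the points in each set are distinct. Multiplication by $M^{4k}$ makes the coordinates integers of size $k^{O(k)}$.

Given $m$, choose the largest $k$ with $k^{k+1}\le m$. Widely spaced copies of this example use all but at most $m/k$ points. They give at least $(k/e)^{m-m/k}\ge(k/e^2)^m$ stable matchings. ∎

The next result limits this growth. The nearest published estimate known to us is the $O(m^{4/3})$ bound for incidence graphs without four-cycles between points and halfspaces in $\mathbb E^4$ [10]. A monotone graph is not given in that form.

**Theorem 6.** For each $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. A monotone graph in $\mathbb E^3$ with $V$ vertices, all having integer coordinates in $[-W,W]$ with $W\ge1$, has at most $C_\epsilon W^\epsilon V$ edges. Consequently, after a change of $C_\epsilon$, such data satisfy $\nu(X,Y)\le(C_\epsilon W^\epsilon)^m$.

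**Proof.** The second assertion follows from the first and Theorem 3. For the first, we cut the graph into convex plates, sort these into classes with nearly equal projections, and study how the plates of one class are stacked.

In this proof, subscripts on points denote coordinates, and $\bar x=(x_1,x_2)$. The *scale* of a positive number $a$ is $\lfloor\log_2a\rfloor$.

Since $V=O(W^3)$, we may assume that $W$ is large. Multiply all points by $W^5$. Then add distinct integers in $[0,V]$ to the first coordinates of the $x$'s, and likewise to the third coordinates of the $y$'s. Inner products which were at least $1$ become at least $W^{10}-O(W^9)$. As $\epsilon$ is arbitrary, we may therefore assume from the outset that the $x_1$ are distinct and the $y_3$ are distinct.

*Step 1: tangent lines.* If $(x,y)$ is an edge, $x'$ is a neighbor of $y$, and $z$ lies in the convex hull of the neighbors of $x$, then

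$$\langle x'-x,z-y\rangle\le0.\tag{5}$$

The inequality is strict if $x'\ne x$ and $z$ is a convex combination of neighbors other than $y$.

Let $y^-$ and $y^+$ be the neighbors of $x$ with least and greatest third coordinate. For any other neighbor $y$, let $y+\eta$ be the point of $[y^-,y^+]$ with third coordinate $y_3$. Then $\eta_3=0$, and $\langle x'-x,\eta\rangle<0$ for all other neighbors $x'$ of $y$. If $\eta_2=0$, then $x$ has extreme first coordinate among the neighbors of $y$.

So $\eta_2$ is defined and nonzero for all but at most $2V$ edges. Reversing the second coordinate in both sets if necessary, we may assume that at least half of these edges have $\eta_2>0$. Call them *upper* edges, and give each the slope $b=-\eta_1/\eta_2$.

The line through $\bar x$ of slope $b$ passes strictly above the projections of all other neighbors of $y$. The upper neighbors of a fixed $y$ thus project to a concave chain. Their slopes strictly decrease from left to right, and the slope of each chord lies between the slopes assigned to its ends.

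The *type* of an upper edge is the triple of scales of $y_3-y_3^-$, $y_3^+-y_3$, and $\eta_2$. There are $O(\log^3W)$ types.

Suppose that $(x,y)$ and $(x,y')$ have the same type, with slopes $b$ and $b'$. Suppose also that $y$ has upper neighbors on both sides of $x$ whose slopes are within $\sigma$ of $b$. We claim that

$$|b-b'|\le3\sigma.\tag{6}$$

The segment from $y'$ to one of $y^\pm$ contains the point $y+\eta-\lambda\eta'$ for some $\lambda\in[\frac12,1]$. Let $x+\xi$ be either of the two neighbors of $y$ just mentioned, and put $g=b\xi_1-\xi_2$. Then $0<g\le\sigma|\xi_1|$, and (5) gives

$$\lambda\eta_2'\left(g+(b'-b)\xi_1\right)\le\eta_2g.$$

Since $\eta_2\le4\lambda\eta_2'$, we obtain $(b'-b)\xi_1\le3\sigma|\xi_1|$. Using both signs of $\xi_1$ proves (6).

*Step 2: plates.* Fix an integer $l\ge3$ with $78/(l-2)\le\epsilon$. Put

$$L=3l,\qquad\kappa=L^{-20/\epsilon},\qquad r=\lfloor\epsilon\log W/\log L\rfloor,\qquad R=2L^r\le2W^\epsilon.$$

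Divide the chain of upper neighbors of each $y$ into blocks of $R$ consecutive points, leaving fewer than $R$ unused.

For a run of at least two consecutive points, let $u$ be its width in the first coordinate, and let $\sigma$ be the difference of its extreme slopes. Each slope is a quotient of integers of size at most $4W^2$. Hence $u$, $\sigma$, and $u\sigma$ lie in $[W^{-5},W^5]$.

Starting with a block, divide the current run into $L$ consecutive subruns with equally many points. If one has $u'\sigma'<\kappa u\sigma$, pass to it and repeat. This cannot happen $r$ times, because $\kappa^r\le W^{-10}$. We therefore reach a run whose $L$ subruns all satisfy $u'\ge\kappa u$ and $\sigma'\ge\kappa\sigma$.

Choose one point from each of subruns $3,6,\dots,3l$. Their convex hull in $\mathbb E^3$ is a *plate*, and $y$ is its *owner*. Its vertices are indexed from left to right.

Consider the projections of any three of its vertices. Two whole subruns lie between the left one and the middle one. Along the first of these, which has width at least $\kappa u$, the slopes exceed the middle slope by at least $\kappa\sigma$. The left point thus lies at least $\kappa^2u\sigma$ below the tangent line at the middle point. The right point also lies below that line, at horizontal distance at least $\kappa u$ from the middle point. So the triangle has area at least $\kappa^3u^2\sigma/2$.

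Let $U$ and $\Delta$ be the least integral powers of two which are at least $u$ and $\sigma$. Let $\beta$ be a multiple of $\Delta$ nearest to the slope at the first vertex. We call $(U,\Delta,\beta)$ the *frame* of the plate. In the coordinates

$$\left(\frac{x_1}{U},\ \frac{x_2-\beta x_1}{U\Delta}\right),$$

its projection has diameter less than $2$, and any three vertices span area at least $\kappa^3/16$.

Fix a square grid of mesh $\gamma$, to be chosen small in terms of $\kappa$. Two plates are in the same *class* if they have the same frame and, for every $i$, their $i$th vertices project into the same square in these coordinates.

For $1<i<l$, a given $x$ occurs as an $i$th vertex in only $O(\log^5W)$ classes. Indeed, there are $O(\log^2W)$ choices of $(U,\Delta)$. Select one slope at $x$ for each type occurring there. By (6), $\beta$ lies within $5\Delta$ of one of these $O(\log^3W)$ numbers. Given the frame and $x$, the number of choices of squares is bounded in terms of $l$ and $\gamma$.

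*Step 3: stacking.* Fix a class and work in its frame. In this step, constants in $O(\gamma)$ depend only on $\kappa$.

Two plates with the same owner have disjoint horizontal ranges, each of width at least $\kappa/2$. For small $\gamma$, the plates in our class therefore have distinct owners. Number them $B_1,\dots,B_q$ in increasing order of the third coordinates of their owners.

Let $P_1,\dots,P_l$ be the projected vertices of $B_1$, and let $P_0$ be the centroid of $P_1,P_2,P_3$. For small $\gamma$, every projected plate contains a disk about $P_0$ whose radius depends only on $\kappa$.

Let $y,y'$ own $B_s,B_{s+1}$. By monotonicity, the plane with normal $y'-y$ midway between these plates separates them, and meets them at most in a common vertex. It is the graph of an affine function $p_s$, with $B_s$ below and $B_{s+1}$ above.

No vertex projects to $P_0$, so the numbers $H_s=p_s(P_0)$ are strictly increasing. They are rationals with numerators $O(W^2)$ and denominators $O(W)$. Their positive differences therefore lie in $[W^{-3},W^3]$.

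For $t\ge s+2$, put

$$\delta_{st}=p_{t-1}-p_s=\sum_{s<j<t}(p_j-p_{j-1}).$$

Each summand is nonnegative on the projection of $B_j$. Its gradient is consequently bounded by a constant times its value at $P_0$. The same bound holds for any sum $\delta$ of such terms, and every such sum satisfies

$$\delta(P_h)\ge-O(\gamma)\,\delta(P_0)\qquad(1\le h\le l).\tag{7}$$

If $B_s$ and $B_t$ share their $i$th vertex, then $\delta_{st}\le0$ at the projection of that vertex. Hence

$$\delta_{st}(P_i)\le O(\gamma)\,\delta_{st}(P_0).\tag{8}$$

In this situation, give the index $i$ the *mark* $(+,a)$ at $B_s$ and the mark $(-,a)$ at $B_t$, where $a$ is the scale of $\delta_{st}(P_0)$. There are at most $13\log_2W$ possible marks.

At a given plate, no mark belongs to three different indices. To see this, suppose that $i_1,i_2,i_3$ receive the same positive mark at $B_s$ from $B_{t_1},B_{t_2},B_{t_3}$, with $t_1$ least. Put $\delta=\delta_{st_1}$. Apply (8) to $\delta_{st_j}$, and apply (7) to $\delta_{st_j}-\delta$ and to $\delta$. Since $\delta_{st_j}(P_0)\le2\delta(P_0)$, we get

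$$|\delta(P_{i_j})|\le O(\gamma)\,\delta(P_0)\qquad(j=1,2,3).$$

By the area and diameter bounds, $P_0$ has barycentric coordinates bounded in terms of $\kappa$ with respect to these three points. So $\delta(P_0)\le O(\gamma)\delta(P_0)$, which is impossible for small $\gamma$. Negative marks are treated symmetrically. We now fix $\gamma$.

It follows that each plate has an index $i$, with $1<i<l$, carrying at most

$$T=\frac{26\log_2W}{l-2}$$

marks. Charge the plate to the triple consisting of its class, this index, and its $i$th vertex.

*Step 4: counting the charges.* Associate with $B_s$, for $1<s<q$, the interval $[H_{s-1},H_s]$. For $t\ge s+2$, the distance between the intervals of $B_s$ and $B_t$ is $\delta_{st}(P_0)$. Among the intervals charged to one triple, each therefore has positive distances to the others in at most $T$ scales.

We claim that there are fewer than $10\cdot8^T$ such intervals. Given a family of $F\ge10$ of them, let $d>0$ be the length of the gap between the first and the last. Divide this gap into quarters. At most three intervals straddle a division point, so one quarter contains at least $(F-5)/4\ge F/8$ intervals. Each of these is at a distance in $[d/2,d]$ from the first or the last interval.

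Pass to this subfamily, whose corresponding gap is at most $d/4$, and repeat. If initially $F\ge10\cdot8^T$, we can make more than $T$ steps. A surviving interval then has distances in more than $T$ scales, a contradiction.

Since $8^T\le W^\epsilon$, each triple receives at most $10W^\epsilon+2$ charges, allowing for $B_1$ and $B_q$. By Step 2, the total number of plates is $O(VW^\epsilon\log^5W)$. The number of upper edges is at most $R$ times the sum of $V$ and the number of plates. The graph thus has $O(VW^{3\epsilon})$ edges, with a constant depending only on $\epsilon$. Replacing $\epsilon$ by $\epsilon/3$ finishes the proof. ∎

## MATCHING IN FOUR OR MORE DIMENSIONS

One more coordinate brings us within a factor $(m!)^{o(1)}$ of Theorem 2. We linearize the squared vertical distance from a point to a line, a device used by Erickson for incidence problems (see [10, Remark 3.11]), and apply it to approximate incidences.

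**Theorem 7.** For large $m$,

$$\nu_4(m)\ge(cm/\log m)^{m/2},\qquad\nu_8(m)\ge(cm)^{m/2}.$$

The examples have integer coordinates of size $m^{O(1)}$.

**Proof.** Let $d=1$ or $2$. Choose independent, uniformly distributed

$$p_i,a_i\in[0,1]^d,\qquad b_i\in[0,1],\qquad z_i\in[-1,4],$$

and put $r_{ik}=z_i-a_k\cdot p_i-b_k$. Expanding the square gives

$$r_{ik}^2=z_i^2+b_k^2-\langle x_i,y_k\rangle.$$

Here $x_i$ lists $z_i$, the components of $z_ip_i$ and of $p_i$, and the quadratic monomials in $p_i$. The vector $y_k$ depends only on $(a_k,b_k)$. The dimension is $4$ for $d=1$ and $8$ for $d=2$.

For small $\delta>0$, call $\pi$ *good* if

$$|r_{i\pi(i)}|\le\delta\quad\text{for all }i,\qquad\max\left(|r_{i\pi(k)}|,|r_{k\pi(i)}|\right)>2\delta\quad\text{for all }i\ne k.$$

For a good permutation, every inner product in (2) exceeds $2\delta^2$.

We estimate the probability that the identity is good. Whatever the values of $p_i,a_i,b_i$, the event $|r_{ii}|\le\delta$ has probability $2\delta/5$. Condition on all $m$ of these events. The quadruples $(p_i,a_i,b_i,z_i)$ remain independent, and each $(p_i,a_i,b_i)$ remains uniform.

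Fix the $i$th quadruple, and suppose that the pair $i,k$ violates the second requirement. Then $b_k$ lies in an interval of length $4\delta$ determined by $a_k$. Also,

$$|(a_i-a_k)\cdot(p_i-p_k)|=|r_{ik}+r_{ki}-r_{ii}-r_{kk}|\le6\delta.$$

Given $p_k$, the last inequality has probability at most $\min(1,12\delta/\|p_i-p_k\|_\infty)$. The mean of this expression is $O(\delta\log(1/\delta))$ for $d=1$ and $O(\delta)$ for $d=2$, uniformly in $p_i$. The probability of a violation is therefore $O(\delta^2\log(1/\delta))$ or $O(\delta^2)$, respectively.

Choose $\delta$ to be a small constant times $(m\log m)^{-1/2}$ or $m^{-1/2}$, so that this probability is at most $1/(2m)$. Reveal the quadruples in order. Given its predecessors, each avoids all violations with probability at least $1/2$. By symmetry, the expected number of good permutations is at least

$$m!\,(\delta/5)^m\ge\left(\frac{m\delta}{5e}\right)^m.$$

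Some choice of data has at least this many.

Finally, the coordinates are bounded and $2\delta^2\ge m^{-2}$. Multiplying the coordinates by $m^3$ and rounding them preserves (2) for every good permutation. ∎

Adding zero coordinates extends these examples to higher dimensions. The results combine as follows.

**Theorem 8.** For fixed $n$, the number $\nu_n(m)$ is at most exponential in $m$ if and only if $n\le2$. For $n\ge4$ it equals $(m!)^{1/2-o(1)}$, and for $n\ge8$ it equals $\sqrt{m!}\,e^{O(m)}$.

Moreover, fix a sufficiently large $A$, and let $\nu_n^A(m)$ be the maximum over data with integer coordinates in $[-m^A,m^A]$. Then

$$\lim_{m\to\infty}\frac{\log\nu_n^A(m)}{\log m!}=\begin{cases}0,&n\le3,\\[2pt]1/2,&n\ge4.\end{cases}$$

All these statements remain true when the maxima are restricted to $X=Y$.
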